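\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{On the Power of the Bootstrap\\ for Persistence Diagrams}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bootstrap confidence set for a persistence diagram gives a test for the presence of topological features. We determine the power of this test. In dimension $D\le2$ it is rate optimal. In every dimension $D\ge 3$ it is not: at bandwidth $h$ it needs about $h^{-3D}$ observations to detect alternatives that the underlying confidence band detects with about $h^{-D}$. The reason is that a long chain of short bars can be as hard to remove as one long bar. We quantify this with a sharp converse to the stability theorem. On $\R^3$, bars of length $\varepsilon$ can be removed from a $\beta$-H\"older function, $\beta\le2$, with uniform error of order $\varepsilon^{\beta/(\beta+3)}$, and this exponent cannot be improved.
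\end{abstract}

\section*{Introduction}

Persistent homology describes a density $p$ on $\R^D$ by the levels at which the components, tunnels and voids of its superlevel sets appear and disappear. Each feature gives a \emph{bar}, and the bars form the persistence diagram. From a sample we see only the diagram of a kernel estimate $\hat p_h$, and many of its bars are accidents of sampling. \citet{boot} and \citet{fasy} introduced what is now a standard way to discard them. One bootstraps a radius $c_n$ for the uniform error of $\hat p_h$, turns it into a confidence set for the diagram by the stability theorem, and keeps the bars longer than $2c_n$.

This procedure is a hypothesis test, and \citet{boot} close by asking for its power. The null hypothesis is that there are at most $k$ bars; for $k=1$ it says that the density is topologically trivial. As is usual in nonparametric testing, we measure an alternative by its uniform distance $\Delta_k$ from the null. The test looks at something else, the length $\ell_{k+1}$ of the $(k+1)$st longest bar. Stability gives $\ell_{k+1}\le2\Delta_k$. The power therefore depends on the converse question: if the extra bars are short, can they be removed by a small change of the function?

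We answer both questions. For the Gaussian kernel with bandwidth $h=n^{-\theta}$ in dimension $D\ge3$, the worst-case power at a fixed distance from the null tends to one if $\theta<1/(3D)$ and to zero if $\theta>1/(3D)$. A second test, which uses the same radius $c_n$ but bypasses the diagram, succeeds for all $\theta<1/D$. For $\beta$-H\"older densities with $\beta\le2$ we obtain the following orders of magnitude, where $r_n=(\log n/n)^{\beta/(2\beta+D)}$.
\begin{center}
\begin{tabular}{l|ccc}
 & $D\le2$ & $D=3$ & $D\ge4$\\ \hline
largest $\Delta_k$ when $\ell_{k+1}\le\varepsilon$ & $\varepsilon$ & $\varepsilon^{\beta/(\beta+3)}$ & $\gtrsim\varepsilon^{\beta/(\beta+D)}$\\
separation rate of the bootstrap test & $r_n$ & $r_n^{\beta/(\beta+3)}$ & $\gtrsim r_n^{\beta/(\beta+D)}$\\
optimal separation rate & $r_n$ & $r_n$ & $r_n$
\end{tabular}
\end{center}

Removing short bars is the simplification problem of \citet{emp}. On surfaces, \citet{blw} proved that the stability bound is attained, so the first entry of the table is essentially theirs. They noted that this fails in higher dimensions, and \citet{attali} proved that exact simplification in $\R^3$ is NP-hard. We know of no earlier rate for the approximate problem when $D\geq 3$. On the statistical side, \citet{bckl} and \citet{henneuse} give minimax rates for estimating a diagram, and \citet{hkk} and \citet{bmmv} study the power of two-sample tests for populations of diagrams. These works measure error or separation among diagrams and their summaries, where the loss found here is invisible.

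Section~\ref{sec:back} defines the tests and recalls the facts about normal surfaces that we need. Section~\ref{sec:converse} proves the converse to stability and shows that it is sharp. Section~\ref{sec:power} derives the power and ends with open questions.

\section{Background}\label{sec:back}

Homology has coefficients in an arbitrary fixed field, $\norm{\cdot}$ is the supremum norm, and $Q=[0,1]^D$. Positive constants $c,C$ may change from line to line. They may depend on $D$ and on the fixed parameters $k,\alpha,\beta,L,\theta,\delta$ introduced below.

\subsection{Persistence Diagrams and Simplification}

Let $\mathcal C$ be the set of nonnegative continuous functions on $\R^D$ that vanish at infinity. For $f\in\mathcal C$ and $t>0$, put $U_t(f)=\{f>t\}$. The groups $H_j(U_t(f))$ form a q-tame persistence module and so have a diagram; see \citet{structure}. We write its points as intervals $(d,b)$ with $0\le d<b$, and classes that never die are given $d=0$. If $t<t'$ are not endpoints of bars, then the rank of $H_j(U_{t'})\to H_j(U_t)$ is the number of bars of degree $j$ that contain $[t,t']$.

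We pool the bars of all degrees into one diagram $\mathcal P_f$, and list their lengths as $\ell_1(f)\ge\ell_2(f)\ge\cdots$, padded with zeros. The longest bar is $(0,\max f)$. Let $W_\infty$ be the bottleneck distance.

\begin{theorem}[Stability; \citealp{stability,structure}]
For $f,g\in\mathcal C$ we have $W_\infty(\mathcal P_f,\mathcal P_g)\le\norm{f-g}$. In particular, $|\ell_j(f)-\ell_j(g)|\le2\norm{f-g}$ for all $j$.
\end{theorem}

\begin{definition}
For $k\ge1$, let $\N_k$ be the set of $g\in\mathcal C$ with at most $k$ bars, and let
$$\Delta_k(f)=\inf_{g\in\N_k}\norm{f-g}.$$
\end{definition}

The functional $\Delta_k$ is $1$-Lipschitz, positively homogeneous, and invariant under homeomorphisms of $\R^D$. By stability, $\Delta_k\ge\ell_{k+1}/2$. Passing from $g$ to $(g-a)_+$ or to $\min(g,a)$ only clips and shifts the bars, so both operations preserve $\N_k$.

Let $\mathcal H(\beta,L)$ be the set of $f\in\mathcal C$ supported in $Q$ such that $|f(x)-f(y)|\le L|x-y|^\beta$ when $0<\beta\le1$, and $|\nabla f(x)-\nabla f(y)|\le L|x-y|^{\beta-1}$ when $1<\beta\le2$. This is the range of smoothness that a nonnegative kernel can exploit.

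\subsection{The Bootstrap Tests}

Let $X_1,\dots,X_n$ be a sample from $P$, and let $K_h$ be the density of $N(0,h^2I_D)$. Put $p_h=K_h*P$ and $\hat p_h=n^{-1}\sum_iK_h(\cdot-X_i)$. Let $\hat p_h^*$ be the same estimator computed from $n$ points drawn from the sample with replacement. Fix $\alpha\in(0,1)$, and let $q_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\norm{\hat p_h^*-\hat p_h}$. The confidence set of \citet{boot} is the bottleneck ball of radius $c_n=q_\alpha/\sqrt n$ around the diagram of $\hat p_h$.

\begin{definition}
Given a radius $c_n$, the \emph{diagram test} rejects $\N_k$ when $\ell_{k+1}(\hat p_h)>2c_n$. The \emph{band test} rejects $\N_k$ when $\Delta_k(\hat p_h)>c_n$.
\end{definition}

The diagram test is the one in common use. It rejects exactly when the confidence set contains no diagram with at most $k$ bars. The band test inverts the confidence band itself, in the manner of \citet{donoho}. When the band $\hat p_h\pm c_n$ covers the target, neither test rejects a true null, so the two have the same level guarantee.

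\begin{lemma}[\citealp{gg,em}]\label{lem:dev}
Suppose that $h\le1$ and $nh^D\ge\log n$, with $n\ge2$. For every $P$,
$$\mathbb E\norm{\hat p_h-p_h}\le C\sqrt{\frac{(1+\norm{p_h})\log n}{nh^D}}.$$
\end{lemma}

This is the maximal inequality for classes of VC type, applied to the translates of $K_h$, whose variances are at most $K_h(0)\norm{p_h}$. Applying it to the empirical measure and using Markov's inequality shows that $q_\alpha/\sqrt n$ is $O_P$ of the same bound, uniformly in $P$.

\subsection{Normal Surfaces}

A closed surface in a triangulated $3$-manifold is \emph{normal} if it meets each tetrahedron in triangles, each cutting off one vertex, and quadrilaterals, each separating two opposite edges. At most five types of these discs occur in one tetrahedron. Hence all but at most six of the pieces into which they cut it are blocks lying between two parallel discs.

\begin{theorem}[Normalization; \citealp{kneser}; {\citealp[Section~3.1]{jr}}]\label{th:normal}
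Let $\Sigma$ be a closed surface, possibly disconnected, in the interior of a compact triangulated $3$-manifold $W$. Then $\Sigma$ can be turned into a normal surface, possibly empty, by finitely many moves of the following kinds in the interior of $W$:
\begin{enumerate}
\item an ambient isotopy;
\item a compression along a disc that meets $\Sigma$ exactly in its boundary, which need not be essential;
\item the deletion of a sphere bounding a ball that contains no other component.
\end{enumerate}
\end{theorem}

\section{A Converse to Stability}\label{sec:converse}

We first bound $\Delta_k$ from above in terms of $\ell_{k+1}$, and then construct functions that attain the bounds.

\subsection{Removing Short Bars}

Fix $f\in\mathcal C$ and $k\geq1$, and put $\varepsilon=\ell_{k+1}(f)$. Call the $k$ longest bars \emph{long}, breaking ties arbitrarily.

\begin{definition}
A \emph{window} is an interval $[t,t+w]\subset(0,\infty)$ with $w>\varepsilon$ that contains no endpoint of a long bar, and whose own endpoints are not endpoints of any bar. Let $\nu_j$ be the number of long bars of degree $j$ that contain it. A \emph{model} for the window is a compact, smooth or piecewise linear (PL), $D$-manifold $Y$ with $U_{t+w}\subset Y\subset U_t$ and $\dim H_j(Y)=\nu_j$ for all $j$.
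\end{definition}

A model is a homological reconstruction in the sense of \citet{attali}. Note that $H_j(U_{t''})\to H_j(U_{t'})$ has rank $\nu_j$ whenever $t'$ and $t''$ lie in the window and $t''-t'>\varepsilon$.

\begin{lemma}\label{lem:assemble}
Let $w>\varepsilon$. If every window of length $w$ has a model, then $\Delta_k(f)\le(2k+2)w$.
\end{lemma}

\begin{proof}
Choose $t_0\in(0,w)$ so that no $t_m=t_0+mw$ is an endpoint of a bar. All but at most $2k$ of the intervals $[t_m,t_{m+1}]$, $m\ge0$, are windows. Let $Y_m$ be their models. They are nested, and empty for large $m$. In
$$H_j(U_{t_{m+1}})\to H_j(Y_m)\to H_j(U_{t_m}),$$
the composite has rank $\dim H_j(Y_m)$, so the first map is onto and the second is injective. Thus for $m>m'$ the rank of $H_j(Y_m)\to H_j(Y_{m'})$ is the number of long bars of degree $j$ containing both windows. Ranks determine the interval decomposition, so the finite module formed by the $H_*(Y_m)$ has at most $k$ intervals.

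Let $g(x)=\max\{t_m:x\in Y_m\}$, with $g=0$ outside all the models. Make $g$ continuous by interpolating linearly across a thin outer collar of each $Y_m$ inside $U_{t_m}$. Every nonempty superlevel set of $g$ deformation retracts onto a model, so $g\in\N_k$. Clearly $g\le f$. Moreover $f\le t_{m+1}$ outside $Y_m$, and at most $2k$ indices are skipped, so $f-g\le(2k+2)w$.
\end{proof}

In $\R^3$, the only difficulty in finding a model is in degree one. The next lemma overcomes it. The counting argument is Kneser's, and the idea of applying such finiteness to nested neighborhoods of an acyclic set goes back to \citet{mcmillan}. The bound on $N$ depends only on the two outermost sets, however complicated the others may be.

\begin{lemma}\label{lem:tower}
Let $A,M_0,\dots,M_N,B$ be compact PL $3$-manifolds in $\R^3$, each in the interior of the next. Suppose that $W=B\setminus\inte A$ has a triangulation with $T$ tetrahedra, that $N>6T$, and that every map $H_1(M_{i-1})\to H_1(M_i)$ has rank at most $\nu$. Then there is a compact PL $3$-manifold $Y$ with $A\subset\inte Y$, $Y\subset\inte B$ and $\dim H_1(Y)\le\nu$.
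\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:normal} to $\Sigma=\bigcup_i\partial M_i$, and let the $M_i$ follow their boundaries. Each move preserves the nesting. We check that it also preserves the bound on the ranks. An isotopy changes nothing, and deleting a sphere adds or removes a ball without affecting $H_1$. A compression replaces a single $M_i$ by some $M_i'$, and there are two cases.

If the disc lies outside $M_i$, then $M_i'$ is $M_i$ with a $2$-handle attached, so $H_1(M_i)\to H_1(M_i')$ is onto. The image in $H_1(M_{i+1})$ is then unchanged. The map from $H_1(M_{i-1})$ factors through $H_1(M_i)$, so its rank does not increase.

If the disc lies inside $M_i$, then $M_i$ is $M_i'$ with a $1$-handle attached, so $H_1(M_i')\to H_1(M_i)$ is injective. The rank of the map from $H_1(M_{i-1})$ is then unchanged. The map to $H_1(M_{i+1})$ factors through $H_1(M_i)$, so its rank does not increase.

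We may therefore assume that $\Sigma$ is normal. Cut $W$ along $\Sigma$. All but at most $6T$ of the resulting components consist entirely of blocks between parallel discs, and so are interval bundles over closed surfaces. These bundles are products, because closed surfaces in $\R^3$ are two-sided. Since $N>6T$, there is an $i$ for which $M_i\setminus\inte M_{i-1}$ is a disjoint union of products $S\times[0,1]$.

Let $Y$ be the union of $M_{i-1}$ and those products that touch it. The other products are components of $M_i$, so $H_1(Y)\to H_1(M_i)$ is injective. The group $H_1(Y,M_{i-1})$ has one generator for each product with both ends on $\partial M_{i-1}$. The map $H_1(Y)\to H_1(Y,M_{i-1})$ records intersection numbers with the middle surfaces $S\times\{1/2\}$ of these products. These numbers vanish, because closed surfaces separate $\R^3$. Hence $H_1(M_{i-1})\to H_1(Y)$ is onto, and $\dim H_1(Y)$ is the rank of $H_1(M_{i-1})\to H_1(M_i)$.
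\end{proof}

\begin{lemma}\label{lem:model}
Let $D\le3$, let $[t,t+w]$ be a window, and let $t<t'<t''<t+w$ with $t''-t'>\varepsilon$. Let $A$ and $B$ be compact PL $D$-manifolds with
$$U_{t+w}\subset A\subset U_{t''},\qquad U_{t'}\subset B\subset U_t.$$
If $D=3$, suppose also that $B\setminus\inte A$ has a triangulation with $T$ tetrahedra and that $t''-t'>(6T+1)\varepsilon$. Then the window has a model.
\end{lemma}

\begin{proof}
The map $H_j(A)\to H_j(B)$ has rank $\nu_j$, so $\dim H_j(Y)\ge\nu_j$ for every $Y$ between $A$ and $B$. If $A$ is empty, take $Y$ empty. If $D=1$, take in each component of $B$ the convex hull of the part of $A$ that it contains.

If $D=2$, start from any compact PL surface $Y$ with $A\subset\inte Y$ and $Y\subset\inte B$. If $D=3$, put $N=6T+1$ and choose levels
$$t''>u_0>v_0>u_1>v_1>\dots>u_N>v_N>t'$$
with $v_{i-1}-u_i>\varepsilon$. Choose compact PL manifolds $M_i$ with $U_{u_i}\subset M_i\subset U_{v_i}$. The maps $H_1(M_{i-1})\to H_1(M_i)$ have rank at most $\nu_1$, and we start from the set $Y$ given by Lemma~\ref{lem:tower}.

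Take complements in the sphere $S^D=\R^D\cup\{\infty\}$, and repeat the following operations for as long as one applies.
\begin{enumerate}
\item Discard a component of $Y$ that misses $A$.
\item Add to $Y$ a component of $S^D\setminus Y$ that is contained in $B$.
\item If two components of $Y$ lie in one component of $B$, join two distinct components of $Y$ by a thin tube in $\inte B\setminus Y$.
\item If two components of $S^D\setminus Y$ lie in one component of $S^D\setminus A$, join two distinct components of $S^D\setminus Y$ by drilling a thin tube through $Y\setminus A$.
\end{enumerate}
The tubes follow subarcs of paths connecting the two given components. Each operation deletes components of $\partial Y$ or replaces two of them by their connected sum, so the process stops. When $D=3$, no operation increases the total genus of $\partial Y$, which equals $\dim H_1(Y)$. Thus $\dim H_1(Y)=\nu_1$ in that case.

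At the end, in each of the sequences
\begin{gather*}
H_0(A)\to H_0(Y)\to H_0(B),\\
H_0(S^D\setminus B)\to H_0(S^D\setminus Y)\to H_0(S^D\setminus A),
\end{gather*}
the first map is onto and the second is injective. The first sequence gives $\dim H_0(Y)=\nu_0$. By Alexander duality, the second gives $\dim H_{D-1}(Y)=\nu_{D-1}$. Higher homology vanishes.
\end{proof}

\begin{theorem}[Converse to Stability]\label{th:upper}
Let $f\in\mathcal C$ and $\varepsilon=\ell_{k+1}(f)>0$.
\begin{enumerate}
\item[(a)] If $D\le2$, then $\Delta_k(f)\le(2k+2)\varepsilon$.
\item[(b)] If $D=3$ and $f\in\mathcal H(\beta,L)$, then $\Delta_k(f)\le C\varepsilon^{\beta/(\beta+3)}$.
\item[(c)] If $D$ is arbitrary and $f=p_h$, with $P$ supported in $Q$ and $h\le1$, then
$$\Delta_k(f)\le C\varepsilon\,(\Lambda/h)^D,\qquad\text{where }\Lambda=\log\bigl(e+1/(\varepsilon h^D)\bigr).$$
\end{enumerate}
\end{theorem}

\begin{proof}
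(a) By Lemma~\ref{lem:model}, every window has a model. Apply Lemma~\ref{lem:assemble} and let $w\downarrow\varepsilon$.

(b) Put $w=\lambda\varepsilon^{\beta/(\beta+3)}$ for a large constant $\lambda$. Triangulate $Q$ by a regular grid, and let $\tilde f$ be the piecewise linear interpolant of $f$, extended by zero. The error of interpolation at mesh $\rho$ is at most $C\rho^\beta$. So we can achieve $\norm{\tilde f-f}\le w/10$ with at most $C(1+w^{-3/\beta})$ tetrahedra.

Given a window $[t,t+w]$, let $A=\{\tilde f\ge t+0.8w\}$ and $B=\{\tilde f\ge t+0.2w\}$, moving the two levels slightly to avoid the values at vertices. The inclusions of Lemma~\ref{lem:model} hold with $t'=t+0.4w$ and $t''=t+0.6w$. The set $B\setminus\inte A$ meets each tetrahedron in a convex polytope with at most six facets. Barycentric subdivision therefore triangulates it with $T\le C(1+w^{-3/\beta})$ tetrahedra. Since $\varepsilon\le\norm f\le C$,
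$$(6T+1)\varepsilon\le C\varepsilon+C\lambda^{-3/\beta}\varepsilon^{\beta/(\beta+3)}<0.2w$$
when $\lambda$ is large. Now apply Lemmas~\ref{lem:model} and~\ref{lem:assemble}.

(c) We count the critical values of an approximating polynomial, an idea of \citet{yomdin}. Outside the ball of radius $R=\sqrt D+h\sqrt{2\Lambda}$ about the origin, $p_h\le h^{-D}e^{-\Lambda}\le\varepsilon$. For $x$ in the ball and $y\in Q$, we have $|x-y|^2/(2h^2)\le C\Lambda/h^2$. By \citet[Theorem~4.1]{sv}, $e^{-u}$ can be approximated within $e^{-\Lambda}$ on $[0,b]$ by a polynomial of degree $O(\sqrt{\max(b,\Lambda)\Lambda})$. Substituting $u=|x-y|^2/(2h^2)$ and integrating over $y$ gives a polynomial $q$ of degree at most $C\Lambda/h$ with $|q-p_h|\le\varepsilon$ on the ball.

Let $f_1=(q-3\varepsilon)_+$ on the ball and $f_1=0$ outside. Then $f_1$ vanishes near the boundary of the ball, $\norm{f_1-p_h}\le4\varepsilon$, and $\ell_{k+1}(f_1)\le9\varepsilon$. The set $\{\nabla q=0\}$ has at most $J=C(\Lambda/h)^D$ components \citep{milnor}, and $q$ is constant on each. Thus $f_1$ has at most $J$ positive critical values, and all positive endpoints of its bars are among them.

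A window for $f_1$ of length $10(J+1)\varepsilon$ contains an open interval of length $10\varepsilon$ free of critical values. Let $a$ be its midpoint. Every bar containing $a$ has length at least $10\varepsilon$, and so is long. Hence $\{f_1\ge a\}$ is a model. Lemma~\ref{lem:assemble} and the Lipschitz property of $\Delta_k$ finish the proof.
\end{proof}

\subsection{Short Bars That Cannot Be Removed}

We now build a function on a chain of $N$ cells. Its bars have length $O(1/N)$, because each feature dies within a few cells of where it is born. Yet its distance from $\N_1$ does not shrink with $N$. In $\R^3$ the chain is a finite piece of the crochet pattern of \citet{foxartin}. In higher dimensions, where curves cannot be knotted, we use a telescope of commutators in the style of \citet{cc}.

\begin{lemma}\label{lem:chain}
Let $D\ge3$. For every large integer $N$ there is a smooth function $F\colon\R^D\to[0,1]$ with
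$$\ell_2(F)\le C/N\qquad\text{and}\qquad\Delta_1(F)\ge1/4.$$
It is supported in $\{(x,z)\in\R^{D-1}\times\R:|x|\le2,\ |z|\le3N+1\}$ and equals $1$ on a ball of radius $c$. Its derivatives of each order are bounded independently of $N$.
\end{lemma}

\begin{proof}
Let $\mu(z)=\mu_1(z/N)$, where $\mu_1$ is smooth and even, equals $1$ on $[0,1]$, decreases strictly on $[1,2]$, and vanishes beyond. Then $|\mu'|\le C/N$.

Each construction starts from a closed set $\Gamma\subset\{|x|<1\}$ that is invariant under $z\mapsto z+1$ and is a polyhedron or a smooth curve. In the quotient by this translation, take a thin smooth regular neighborhood of $\Gamma$. Let $\tau$ be a smooth function that equals $1$ on this neighborhood and decreases to $0$ along an outer collar. Collapse the collar, retract the neighborhood onto $\Gamma$, and extend this homotopy to the whole space. After lifting, we have a periodic homotopy $\Psi_u$ of $\R^D$, $0\le u\le1$, such that:
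\begin{itemize}
\item $\Psi_0$ is the identity, and $\Psi_1$ maps $\{\tau>0\}$ into $\Gamma$;
\item $\Psi_u$ fixes $\Gamma$ and $\{|x|\ge1\}$ pointwise and maps $\{|x|<1\}$ into itself;
\item $\tau\circ\Psi_u\ge\tau$, and $\Psi_u$ changes $z$ by at most a constant $C_0$.
\end{itemize}
None of this depends on $N$. To prove $\ell_2(F)\le C/N$, it suffices to show that $U_t(F)\subset U_{t-C/N}(F)$ induces zero on reduced homology for all $t\in(C/N,1)$.

\medskip\noindent\emph{Dimension three: the function.}
Fix points $x_1,x_2,x_3$ in the open unit disc. In the slab $0\le z\le1/2$, place an arc $J$ with ends $(x_1,0)$ and $(x_2,0)$, and an arc $J'$ with ends $(x_1,1/2)$ and $(x_2,1/2)$. Hook them through each other once, as in the standard two-crossing clasp. Add the vertical segment over $x_3$, outside a smaller vertical cylinder that contains the clasp. In the slab $1/2\le z\le1$, place a braid that fixes $x_1$ and exchanges $x_2$ with $x_3$. Repeat periodically to obtain $\Gamma$.

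Starting at $(x_3,0)$, we run up to $(x_2,1)$, around the next copy of $J$ to $(x_1,1)$, down and around $J'$, and up to $(x_3,1)$. So $\Gamma$ is a single smooth curve $\gamma\colon\R\to\R^3$. We parametrize it periodically, and enlarge $C_0$ so that the height of $\gamma(u)$ is within $C_0$ of $u$. Fix a small circle $\omega$ around $x_1$ in the plane $z=0$, and take the support of $\tau$ thin enough to miss it.

Let $\chi=\chi_1(|x|)\chi_2(|z|)$, where $\chi_1$ and $\chi_2$ are smooth and nonincreasing, $\chi_1$ falls from $1$ to $0$ on $[1,2]$, and $\chi_2$ falls from $1$ to $0$ on $[3N,3N+1]$. Define
$$F=\chi\cdot(1-\mu+\mu\tau).$$
As the level drops, the superlevel sets swallow the curve from both ends.

\medskip\noindent\emph{Dimension three: the bars are short.}
For $0<t<1$, the set $E_t=\{\chi(1-\mu)>t\}$ has two contractible components $E_t^+$ and $E_t^-$. Put $a=5N/2$ and $A_t=E_t\cup\gamma([-a,a])$, so that $A_t\subset U_t(F)$.

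Run $\Psi_u$ fully on points with $|z|\le2N$, and taper its time parameter to zero at $|z|=2N+1$. All motion takes place where $\chi=1$, so neither $F$ nor $\chi(1-\mu)$ drops by more than $C/N$. A point of $U_t(F)$ with $\mu\tau>0$ ends on $\gamma([-a,a])$. Any other point of $U_t(F)$ starts in $E_t$ and ends in $E_{t-C/N}$. Hence the inclusion $U_t(F)\subset U_{t-C/N}(F)$ factors up to homotopy through $A_{t-C/N}$.

It remains to show that $A_t\subset A_{t-C/N}$ induces zero on reduced homology. Let $z_t\in(N,2N)$ solve $1-\mu(z_t)=t$, and put $u_t=z_t-C_0-1$. The arc $\gamma([-u_t,u_t])$ misses the closure of $E_t$. So $A_t$ consists of the two sets
$$A^+=E_t^+\cup\gamma([u_t,a]),\qquad A^-=E_t^-\cup\gamma([-a,-u_t]),$$
joined by this arc. Since $|\mu'|\le C/N$, we have $A^\pm\subset E^\pm_{t-C/N}$. By Mayer--Vietoris, the reduced homology of $A_t$ is the sum of those of $A^+$ and $A^-$. Each summand dies in the contractible set $E^\pm_{t-C/N}$.

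\medskip\noindent\emph{Dimension three: the bars cannot be removed.}
Suppose that $g\in\N_1$ and $\norm{g-F}<1/4$. Then $[1/4,3/4]$ is a window for $g$, with $k=1$ and $\varepsilon=0$. By Lemma~\ref{lem:model}, it has a model $Y$ with the homology of a point. The boundary of $Y$ is a single sphere, so $\R^3\setminus Y$ is simply connected by Alexander's theorem. Moreover, $Y$ contains $\{F=1\}$ and misses $\{F=0\}$. Thus $Y$ contains the closed unit discs at $z=\pm2N$ and the part of $\Gamma$ between them, and $\omega$ is a null-homotopic loop in $\R^3\setminus Y$.

Let $S^2$ be the unit disc with its boundary collapsed to a point $*$, and let $\Omega=(S^2\times[-2N,2N])\setminus\Gamma$. Map $\R^3\setminus Y$ to $\Omega$ by the identity on the open cylinder $\{|x|<1,\ |z|<2N\}$. Send every other point to $(*,z)$, with $z$ clipped to $[-2N,2N]$. This map is continuous because the two discs have been removed. Hence $\omega$ is null-homotopic in $\Omega$.

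Now cut $\Omega$ along the integer levels, which are thrice-punctured spheres that we call walls. Removing the braid or the vertical strand just straightens into a product, so each piece is homeomorphic to the complement of the clasp in $\R^2\times[0,1]$. In the Wirtinger presentation of the clasp, let $\xi$ and $\eta$ be the meridians of the overcrossing arcs of $J$ and $J'$. The other two generators are $\xi'=\eta^{\pm1}\xi\eta^{\mp1}$ and $\eta'=\xi^{\pm1}\eta\xi^{\mp1}$, and there are no further relations. So the group of the piece is free on $\xi,\eta$.

The groups of its two walls are free of rank two, with bases mapping to $\xi,\xi'$ and to $\eta,\eta'$. Two noncommuting elements of a free group generate a free group freely, so both wall groups inject. By van Kampen's theorem, $\pi_1(\Omega)$ is an iterated amalgamated product, and every wall group injects into it. But $\omega$ is nontrivial in the wall $z=0$. This contradiction proves that $\Delta_1(F)\ge1/4$.

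\medskip\noindent\emph{Higher dimensions: the function.}
Let $H=S\times[-1,1]\subset\R^3$, where $S$ is a planar disc with two holes. This is a regular neighborhood of a planar figure eight, and $\pi_1(H)$ is free of rank two. Choose two noncommuting elements of its commutator subgroup. Represent them by PL loops in $S$ that meet $\partial S$ only at a base point $o$. Lift the first loop with height increasing from $0$ to $1$, and the second with height decreasing from $0$ to $-1$. Close both up along $\{o\}\times[-1,1]$.

The result is an embedded figure eight in $H$. Each loop has just one maximum and one minimum, so a height-preserving isotopy of $\R^3$ makes it planar. Pushing it into $\inte H$ and thickening it, we obtain a PL ambient isotopy $\varphi_v$ of $\R^3$ with $\varphi_0=\mathrm{id}$ and $\varphi_1(H)\subset H$. The map $\varphi_1\colon H\to H$ is injective on $\pi_1$ and zero on reduced homology.

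After rescaling $\R^3$, set
$$\Gamma=\bigcup_{i\in\Z}\ \bigcup_{0\le v\le1}\varphi_v(H)\times\{i+v\}\ \subset\ \R^3\times\R\subset\R^{D-1}\times\R,\qquad F=\mu\tau.$$
For integers $j\geq0$, the set $\Gamma_j=\Gamma\cap\{|z|\le j\}$ is a mapping telescope. It deformation retracts onto its top slice $H$, and the inclusion $\Gamma_j\subset\Gamma_{j+1}$ corresponds to $\varphi_1$.

\medskip\noindent\emph{Higher dimensions: the bars.}
Write $\{\mu>t\}=(-z_t,z_t)$ and $j=\lceil z_t+C_0\rceil$. The homotopy $\Psi_u$ lowers $F$ by at most $C/N$ and carries $U_t(F)$ into $\Gamma_j$. Also $\Gamma_{j+1}\subset U_{t-C/N}(F)$. So $U_t(F)\subset U_{t-C/N}(F)$ factors up to homotopy through $\Gamma_j\subset\Gamma_{j+1}$, and induces zero on reduced homology.

Suppose that $g\in\N_1$ and $\norm{g-F}<1/4$, and put $U=U_{1/2}(g)$. Every cycle in $U$ lies in some $U_t(g)$ with $t>1/2$, so $H_1(U)=0$. On the other hand, $\Gamma_0\subset U\subset\{F>0\}$, and $\Psi_1$ maps $U$ into some $\Gamma_j$ while fixing $\Gamma_0$. The image of $\pi_1(U)$, based in $\Gamma_0$, is therefore a nontrivial subgroup of the free group $\pi_1(\Gamma_j)$. Such a subgroup is free and maps onto $\Z$. So $H_1(U)\ne0$ over every field, a contradiction.

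In both cases, the remaining claims are clear from the formula for $F$.
\end{proof}

The chain is long and thin, so we can fold it into a cube. Let $Q_0=[1/3,2/3]^D$.

\begin{lemma}\label{lem:fold}
Let $D\ge3$. For every small $s>0$ there is a smooth $G_s\colon\R^D\to[0,1]$, supported in $Q_0$, with $\ell_2(G_s)\le Cs^D$ and $\Delta_1(G_s)\ge1/4$. It equals $1$ on a ball of radius $cs$, and its derivatives of order $j$ are bounded by $C_js^{-j}$.
\end{lemma}

\begin{proof}
Lay the cylinder of Lemma~\ref{lem:chain} along a path that visits each cell of a cubical grid at most once, using one straight piece or one elbow for each unit of length. It fits in a cube of side $CN^{1/D}$. Only finitely many types of piece occur, so the derivatives of the embedding and of its inverse are bounded independently of $N$. A smooth embedding of a closed ball extends to a diffeomorphism of $\R^D$ \citep{palais}. Hence transporting $F$ changes neither $\ell_2$ nor $\Delta_1$. Take $N\asymp s^{-D}$ and rescale into $Q_0$.
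\end{proof}

We next place $G_s$ on a plateau. Let $b\in\mathcal C$ have convex superlevel sets and equal its maximum $b_0$ on $Q_0$, and let $a>0$. Below the level $b_0$, the superlevel sets of $b+aG_s$ are those of $b$. Above it, they are those of $aG_s$. Applying $g\mapsto(g-b_0)_+$ to competitors, we obtain
\begin{equation}\label{eq:plateau}
\ell_2(b+aG_s)\le Cas^D,\qquad\Delta_1(b+aG_s)\ge a/4.
\end{equation}

For general $k$, take such a $b$ smooth and supported in the interior of $Q$. Add $k-1$ smooth radial bumps of height $b_0/2$, with supports in $Q$ that are disjoint from each other and from that of $b$. Scale so that the sum $p_0$ is a density. It has exactly $k$ bars. From now on we assume that $L$ is large enough that $p_0\in\mathcal H(\beta,L/2)$.

\begin{theorem}[Sharpness]\label{th:lower}
Let $D\ge3$. For every small $\varepsilon>0$ there is a density $p\in\mathcal H(\beta,L)$ with $\ell_{k+1}(p)\le\varepsilon$ and $\Delta_k(p)\ge c\,\varepsilon^{\beta/(\beta+D)}$.
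\end{theorem}

\begin{proof}
Let $f=p_0+aG_s$ with $a=cs^\beta$, so that $f\in\mathcal H(\beta,L)$. As in \eqref{eq:plateau}, $\ell_{k+1}(f)\le Cs^{\beta+D}$. Suppose that $g\in\N_k$ and $\norm{g-f}<a/4$. For small $s$, stability forces $k-1$ of the bars of $g$ to match those of the bumps, so they lie below $b_0$. Then $(g-b_0)_+$ belongs to $\N_1$ and is at distance less than $a/4$ from $aG_s$, contrary to Lemma~\ref{lem:fold}. Thus $\Delta_k(f)\ge a/4$. Divide $f$ by its integral, which lies in $[1,2]$, and take $s=c\,\varepsilon^{1/(\beta+D)}$.
\end{proof}

\section{The Power of the Bootstrap}\label{sec:power}

We treat first the smoothed density $p_h$, which is the target in \citet{boot}, and then the density itself. The \emph{worst-case power} of a test is the infimum of its rejection probability over a set of alternatives.

\subsection{Smoothed Densities}

Take $k=1$, $c_n=q_\alpha/\sqrt n$, and $h=n^{-\theta}$ with $0<\theta<1/D$. Fix $0<\delta\le1/20$. The alternatives are the distributions $P$ on $Q$ with
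$$\Delta_1(p_h)\ge\delta\qquad\text{and}\qquad\norm{p_h}\le\log^2n.$$
The second condition keeps the noise of order $\sigma_n=(nh^D)^{-1/2}$, up to logarithms.

\begin{theorem}[Power for Smoothed Densities]\label{th:gauss}
As $n\to\infty$:
\begin{enumerate}
\item[(a)] the worst-case power of the band test tends to $1$;
\item[(b)] if $D\le2$ or $\theta<1/(3D)$, the worst-case power of the diagram test tends to $1$;
\item[(c)] if $D\ge3$ and $\theta>1/(3D)$, the worst-case power of the diagram test tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dev}, $\norm{\hat p_h-p_h}$ and $c_n$ are uniformly $O_P(\sigma_n\log^{3/2}n)$, which tends to zero. This proves (a). With Theorem~\ref{th:upper}(a), it also proves (b) for $D\le2$. In any dimension, Theorem~\ref{th:upper}(c) shows that every alternative has $\ell_2(p_h)\ge n^{-\eta}h^D$, for each fixed $\eta>0$ and all large $n$. If $\theta<1/(3D)$ and $\eta$ is small, this exceeds $\sigma_n$ by a power of $n$. So (b) follows from stability.

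For (c), we must realize $G_s$ as a Gaussian convolution. Since $\theta>1/(3D)$, we can fix a small $\eta>0$ so that $s=h^{1-\eta}$ satisfies $s^D=o(\sigma_n)$. Fix an integer $J\ge D/\eta$, write $\nabla^2$ for the Laplacian, and put
$$G^\sharp=\sum_{j<J}\frac{(-h^2\nabla^2/2)^j}{j!}\,G_s.$$
Convolution with $K_h$ is $e^{h^2\nabla^2/2}$. Differentiating $K_h*G^\sharp$ in $h^2$, with $s$ fixed, gives a telescoping sum, and hence
$$\norm{K_h*G^\sharp-G_s}\le C(h/s)^{2J}\le Ch^D.$$
Also $\norm{G^\sharp-G_s}\to0$ and $\int G^\sharp=\int G_s\le3^{-D}$. So for large $n$, the function $\pi=(\mathbf 1_Q+G^\sharp/4)/Z$ is a bounded density on $Q$, with $1\le Z\le1.01$.

The function $K_h*\mathbf 1_Q$ is log-concave, and is at least $1-h^D$ on $Q_0$. Let $b=\min(K_h*\mathbf 1_Q,1-h^D)$ and $f=(b+G_s/4)/Z$. By \eqref{eq:plateau},
$$\norm{K_h*\pi-f}\le Ch^D,\qquad\ell_2(f)\le Cs^D,\qquad\Delta_1(f)\ge\frac1{16Z}.$$

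To get a direct lower bound on the bootstrap radius, we add a small atom. Let $x_0$ be the center of the ball of radius $cs$ on which $G_s=1$. Let $P$ be the mixture that puts mass $m=h^D\log^{3/2}n$ at $x_0$ and mass $1-m$ on $\pi$. Let $\kappa$ be the positive part of $K_h(\cdot-x_0)$ minus its value on the boundary of that ball. Then $\norm{\kappa-K_h(\cdot-x_0)}\le h^D$ for large $n$.

For $0\le\lambda<1$, put $f_\lambda=(1-\lambda)f+\lambda\kappa$. The bump $\kappa$ sits where $f$ is maximal, so it only lengthens the longest bar, and $\ell_2(f_\lambda)\le\ell_2(f)$. Truncating competitors at the level $(1-\lambda)\max f$ shows that $\Delta_1(f_\lambda)\ge(1-\lambda)\Delta_1(f)$. Since $\norm{p_h-f_m}\le Ch^D$, the distribution $P$ is one of our alternatives for large $n$.

Let $\hat m$ be the fraction of the sample at $x_0$. As $nm\to\infty$, we have $\hat m/m\to1$ in probability. Given $\hat m$, the other points are a sample from $\pi$. Lemma~\ref{lem:dev} therefore gives $\norm{\hat p_h-f_{\hat m}}=O_P(\sigma_n\sqrt{\log n})$, and so
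\begin{equation}\label{eq:short}
\ell_2(\hat p_h)=O_P\bigl(\sigma_n\sqrt{\log n}\bigr).
\end{equation}

Given the sample, $\hat p_h^*(x_0)$ is an average of $n$ independent terms bounded by $h^{-D}$. Their variance is at least $\hat mK_h(0)^2-\hat p_h(x_0)^2$, which exceeds $cmh^{-2D}$ with probability tending to one. The Berry--Esseen error is then $O((nm)^{-1/2})$, which tends to zero. Hence, with probability tending to one,
$$c_n\ge c\sqrt{mh^{-2D}/n}=c\,\sigma_n\log^{3/4}n.$$
Together with \eqref{eq:short}, this shows that the diagram test accepts with probability tending to one.
\end{proof}

\subsection{H\"older Densities}

Now let $P$ have a density $p\in\mathcal H(\beta,L)$, and test the hypothesis $p\in\N_k$. Take $h=(\log n/n)^{1/(2\beta+D)}$, so that $r_n=h^\beta$. The bias satisfies $\norm{p_h-p}\le Cr_n$. By Lemma~\ref{lem:dev}, there is a constant $C_1$ such that, for all such $p$,
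\begin{equation}\label{eq:cover}
\mathbb P\bigl(\norm{\hat p_h-p}>C_1r_n/2\bigr)\le\alpha.
\end{equation}
We enlarge the bootstrap radius to $c_n=q_\alpha/\sqrt n+C_1r_n$, which allows for the bias and gives both tests level $\alpha$.

The alternatives are the densities in $\mathcal H(\beta,L)$ with $\Delta_k(p)\ge\delta_n$. A test has \emph{separation rate} $\rho_n$ if its worst-case power tends to $1$ whenever $\delta_n/\rho_n\to\infty$, and is at most $\alpha+o(1)$ whenever $\delta_n/\rho_n\to0$.

\begin{theorem}[Power for H\"older Densities]\label{th:holder}
Let $0<\beta\le2$ and $k\ge1$.
\begin{enumerate}
\item[(a)] In every dimension, the band test has separation rate $r_n$. If $\delta_n=o(r_n)$, every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$.
\item[(b)] If $D\le2$, the diagram test has separation rate $r_n$.
\item[(c)] If $D=3$, the diagram test has separation rate $r_n^{\beta/(\beta+3)}$.
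\item[(d)] If $D\ge3$ and $\delta_n=o(r_n^{\beta/(\beta+D)})$, the worst-case power of the diagram test is at most $\alpha$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\norm{\hat p_h-p}$ and $c_n$ are uniformly $O_P(r_n)$. So the band test rejects with probability tending to one when $\Delta_k(p)/r_n\to\infty$, and the diagram test does so when $\ell_{k+1}(p)/r_n\to\infty$. With Theorem~\ref{th:upper}(a) and (b), this gives the consistency statements in (a), (b) and (c).

For (d), take $p$ from Theorem~\ref{th:lower} with $\varepsilon=C_1r_n$. It is an alternative for large $n$. By \eqref{eq:cover} and stability, $\ell_{k+1}(\hat p_h)\le2C_1r_n\le2c_n$ with probability at least $1-\alpha$. This proves (d) and completes (c).

The lower bound in (a), which also completes (b), follows from the usual argument with disjoint bumps. Let $\psi\ne0$ be smooth and supported in the unit ball, with $\int\psi=0$ and with small derivatives. Put $\rho=\eta h$, where $\eta$ is a small constant. Choose $M\asymp\rho^{-D}$ disjoint balls of radius $\rho$ in the interior of $Q_0$, with centers $y_i$, and set
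$$p_i=p_0+\rho^\beta\psi\bigl((\cdot-y_i)/\rho\bigr).$$
These are densities in $\mathcal H(\beta,L)$. The dip in the plateau gives $p_i$ an extra bar of degree $D-1$ and of length at least $c\rho^\beta$. So $p_i$ is an alternative when $\delta_n=o(r_n)$. Under $p_0$, the average of the $M$ likelihood ratios has mean one and second moment at most
$$1+M^{-1}\exp(Cn\rho^{2\beta+D})=1+M^{-1}n^{C\eta^{2\beta+D}}.$$
This tends to one if $\eta$ is small. Since $p_0\in\N_k$, the average power over the $p_i$ is at most $\alpha+o(1)$.
\end{proof}

\begin{example}[Three Dimensions]
Let $D=3$ and $\beta=2$. The optimal separation rate is $(\log n/n)^{2/7}$, and that of the diagram test is $(\log n/n)^{4/35}$. Up to logarithms, detecting every density at distance $\delta$ from the null takes $\delta^{-7/2}$ observations with the band and $\delta^{-35/4}$ with the diagram.
\end{example}

\subsection{Discussion}

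The power of the diagram test is lost in the passage from functions to diagrams. Take any confidence set for the diagram, however it is calibrated, and enlarge it by $r_n$ in bottleneck distance. Under the density of Theorem~\ref{th:lower} with $\varepsilon=r_n$, the enlarged set contains a diagram with at most $k$ bars whenever the original set covers the truth. These are worst-case statements, and a feature that produces one long bar is still detected at the rate $r_n$. They do show that from dimension three on, short bars cannot be dismissed one at a time. Together they may record a feature that no small perturbation removes.

Two questions remain open. The first is the exact exponent for H\"older functions when $D\ge4$. There we have proved only a lower bound, since Lemma~\ref{lem:tower} is special to three dimensions; Theorem~\ref{th:gauss}, in contrast, finds the threshold in every dimension. The second is computational. The band test is statistically optimal, but we give no algorithm for $\Delta_k$, and the results of \citet{attali} suggest that computing it is hard. It would be interesting to know whether a test running in polynomial time can attain the rate $r_n$ in $\R^3$.

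\begin{thebibliography}{99}

\bibitem[Attali et~al.(2015)]{attali}
D.~Attali, U.~Bauer, O.~Devillers, M.~Glisse, and A.~Lieutier. Homological reconstruction and simplification in $\R^3$. \emph{Comput. Geom.}, 48:606--621, 2015.

\bibitem[Bagchi et~al.(2026)]{bmmv}
P.~Bagchi, S.~Majhi, A.~Mitra, and \v{Z}.~Virk. Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691, 2026.

\bibitem[Bauer et~al.(2012)]{blw}
U.~Bauer, C.~Lange, and M.~Wardetzky. Optimal topological simplification of discrete functions on surfaces. \emph{Discrete Comput. Geom.}, 47:347--377, 2012.

\bibitem[Bubenik et~al.(2010)]{bckl}
P.~Bubenik, G.~Carlsson, P.~T. Kim, and Z.-M. Luo. Statistical topology via Morse theory, persistence and nonparametric estimation. \emph{Contemp. Math.}, 516:75--92, 2010.

\bibitem[Case and Chamberlin(1960)]{cc}
J.~H. Case and R.~E. Chamberlin. Characterizations of tree-like continua. \emph{Pacific J. Math.}, 10:73--84, 1960.

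\bibitem[Chazal et~al.(2013)]{boot}
F.~Chazal, B.~T. Fasy, F.~Lecci, A.~Rinaldo, A.~Singh, and L.~Wasserman. On the bootstrap for persistence diagrams and landscapes. arXiv:1311.0376, 2013.

\bibitem[Chazal et~al.(2016)]{structure}
F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

\bibitem[Cohen-Steiner et~al.(2007)]{stability}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem[Donoho(1988)]{donoho}
D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420, 1988.

\bibitem[Edelsbrunner et~al.(2006)]{emp}
H.~Edelsbrunner, D.~Morozov, and V.~Pascucci. Persistence-sensitive simplification of functions on 2-manifolds. In \emph{Proc. 22nd Symposium on Computational Geometry}, pages 127--134, 2006.

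\bibitem[Einmahl and Mason(2005)]{em}
U.~Einmahl and D.~M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.}, 33:1380--1403, 2005.

\bibitem[Fasy et~al.(2014)]{fasy}
B.~T. Fasy, F.~Lecci, A.~Rinaldo, L.~Wasserman, S.~Balakrishnan, and A.~Singh. Confidence sets for persistence diagrams. \emph{Ann. Statist.}, 42:2301--2339, 2014.

\bibitem[Fox and Artin(1948)]{foxartin}
R.~H. Fox and E.~Artin. Some wild cells and spheres in three-dimensional space. \emph{Ann. of Math.}, 49:979--990, 1948.

\bibitem[Gin\'e and Guillou(2002)]{gg}
E.~Gin\'e and A.~Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:907--921, 2002.

\bibitem[Han et~al.(2026)]{hkk}
Y.~Han, I.~Kim, and J.~Kim. A two-sample test on weighted persistence intensity functions in topological data analysis. arXiv:2607.20893, 2026.

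\bibitem[Henneuse(2024)]{henneuse}
H.~Henneuse. Persistence diagram estimation of multivariate piecewise H\"older-continuous signals. arXiv:2403.19396, 2024.

\bibitem[Jaco and Rubinstein(2003)]{jr}
W.~Jaco and J.~H. Rubinstein. 0-efficient triangulations of 3-manifolds. \emph{J. Differential Geom.}, 65:61--168, 2003.

\bibitem[Kneser(1929)]{kneser}
H.~Kneser. Geschlossene Fl\"achen in dreidimensionalen Mannigfaltigkeiten. \emph{Jahresber. Deutsch. Math.-Verein.}, 38:248--260, 1929.

\bibitem[McMillan(1970)]{mcmillan}
D.~R. McMillan, Jr. Acyclicity in three-manifolds. \emph{Bull. Amer. Math. Soc.}, 76:942--964, 1970.

\bibitem[Milnor(1964)]{milnor}
J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem[Palais(1960)]{palais}
R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11:274--277, 1960.

\bibitem[Sachdeva and Vishnoi(2014)]{sv}
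S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9:125--210, 2014.

\bibitem[Yomdin(1983)]{yomdin}
Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\end{thebibliography}

\end{document}
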